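# Limits of Gain Design for Interval Predictors in Robust Output-Feedback MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-feedback MPC scheme of Brown, Khajenejad, Suresh and Martínez narrows its predicted intervals using an observer gain and a feedback gain, whose optimal choice is left open. We determine how well these constant gains can be chosen in polynomial time. For linear systems with $n$ states and process noise on every state, a sequence of linear programs comes within a factor $4n$ of the smallest steady-state width. A factor $n^{1-\varepsilon}$ is NP-hard, both for this predictor and for every sharper one that still encloses the state components separately. For the sharpest such predictor, even a factor $2^{n^\kappa}$ is NP-hard, for any fixed $\kappa$. For nonlinear systems with bounded Jacobians, it is NP-hard to decide whether any gains keep the published predictor bounded, even under the assumption that was stated to guarantee boundedness.

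## I. Introduction

Robust output-feedback model predictive control (MPC) surrounds a planned trajectory with a tube that accounts for noise and estimation error [2]. The width of the tube determines how closely the system may approach its constraints. Interval tubes are attractive because they are cheap to propagate [3]. Brown et al. [1] extended them to nonlinear systems and narrowed them by placing an observer-based feedback inside the predictor. They list the optimal choice of the two gains as future work.

The corresponding estimation problem is tractable. Briat and Khammash [4] obtain optimal linear interval observers by linear programming, and ask for a nonconservative extension to observer-based controllers. For bounded-Jacobian systems there are mixed-integer observer designs [5] and sufficient matrix inequalities for control [6]. These works give no approximation guarantee for the predictor of [1].

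On the negative side, static output-feedback stabilization is NP-hard, with bounds on the gain [7] or without them [8], [9]. Those results do not apply here. The gain in [1] acts on a full state estimate, and for linear plants stabilizing gains can be found by linear programming.

*Statement of Contributions.* We prove the following for constant, unstructured gains in the given state coordinates.

| Plant | Predictor | Result |
|---|---|---|
| Linear | that of [1] | factor $4n$ in polynomial time (Theorem 1) |
| Linear | that of [1], or any componentwise refinement | factor $n^{1-\varepsilon}$ is NP-hard (Theorem 2) |
| Linear | sharpest componentwise | factor $2^{n^\kappa}$ is NP-hard (Theorem 3) |
| Nonlinear | that of [1] | existence of gains giving bounded intervals is NP-hard (Theorem 4) |

Unless P = NP, the best approximation exponent for the linear problem of [1] is therefore exactly one, and sharpening the enclosures can make the design much harder. The last result also shows that the boundedness part of [1, Proposition 5] fails for nonlinear plants. All lower bounds concern the certified tube, which may be much larger than the true reachable set.

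*Notation:* Inequalities, absolute values, minima and quotients of vectors and matrices are taken entrywise. The vector of ones is $\mathbf 1$, the spectral radius is $\rho$, and $x^+$ is the successor of $x$. The radius of an interval is half its width. Problem data are rational and written in binary.

## II. Preliminaries

We begin with a standard fact about nonnegative matrices.

**Proposition 1.** If $M\ge0$, $\mathbf b>0$, $r\ge0$ and $Mr+\mathbf b\le r$, then $\rho(M)<1$ and $(I-M)^{-1}\mathbf b\le r$.

Our reductions start from two problems. The first is *exact cover*, which is NP-complete [10]. Given a 0–1 matrix $H$, it asks whether $H\xi=\mathbf 1$ has a solution in $\{0,1\}^N$. Put
$$\Sigma=\{(\xi,\mathbf 1-\xi)\in\mathbb R^{2N}:H\xi=\mathbf 1\},\qquad i'=i+N.$$

**Proposition 2.** In a negative instance, every $\sigma\in\Sigma$ satisfies $\sum_{i=1}^N\min\{|\sigma_i|,|\sigma_{i'}|\}\ge1$.

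*Proof.* Otherwise, rounding $\xi$ to the nearest 0–1 vector changes each entry of $H\xi$ by less than one. By integrality, the rounded vector is a solution. ∎

The second problem is needed only for Theorem 2.

**Proposition 3.** Fix $\varepsilon>0$. Let $H\sigma=\mathbf b$ be an integer system in $N$ unknowns that includes an equation $\mathbf 1^\top\sigma=k\ge1$. It is NP-hard, even for $N$ above any given constant, to distinguish the following cases:

- *Positive:* there is a solution in $\{0,1\}^N$.
- *Negative:* every nonnegative solution has more than $kN^{1-\varepsilon}$ nonzero entries.

Weaker gaps for sparse solutions are classical [11], and polynomial gaps were recently obtained for the analogous problem over the binary field (see [12]). We use Proposition 3 only as a tool and claim no priority for it. A complete proof is in the Appendix.

In both problems, a linear program decides whether there is a solution with entries in $[0,1]$. If there is none, the instance is negative. We may therefore assume that such a solution $\sigma^0$ is given, and we write the set of real solutions as $\sigma^0+\operatorname{Im}V$.

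## III. Problem Formulation

### A. System Dynamics

Consider the system
$$x^+=f(x)+Bu+w,\qquad y=Cx+v,\qquad |w|\le\bar w,\quad |v|\le\bar v,\tag{1}$$
with $x\in\mathbb R^n$. Let $\underline J\le\overline J$ be the tight entrywise bounds on the Jacobian of $f$. Following [1], a *decomposition* is a splitting $f(x)=Ax+\mu(x)$ with $A_{ij}\in\{\underline J_{ij},\overline J_{ij}\}$. We write $\overline F_\mu=\overline J-\underline J$. The feedback of [1] is
$$\hat x^+=f(\hat x)+Bu+L(y-C\hat x),\qquad u=-K\hat x+u',\tag{2}$$
where the MPC chooses $u'$. The estimation error is $e=\hat x-x$.

The predictor [1, (4)] propagates intervals $\mathcal Z_\ell$ for $x$ and $\mathcal E_\ell$ for $e$. Subtracting its lower bounds from its upper bounds shows that their radii satisfy
$$\begin{aligned}
r_{\ell+1}&=|A-BK|r_\ell+|BK|s_\ell+\Delta(\mathcal Z_\ell)+\bar w,\\
s_{\ell+1}&=|A-LC|s_\ell+\Delta(\mathcal Z_\ell+\mathcal E_\ell)+\Delta(\mathcal Z_\ell)+|L|\bar v+\bar w.
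\end{aligned}\tag{3}$$
Here $\Delta(\mathcal I)$ is the radius of the interval hull of $\mu(\mathcal I)$.

### B. Design Objective

Let the plant be linear, so that $\Delta=0$. Call $K$ *admissible* if $\rho(|A-BK|)<1$, and $L$ *admissible* if $\rho(|A-LC|)<1$. For admissible gains, (3) converges to
$$s=(I-|A-LC|)^{-1}(|L|\bar v+\bar w),\qquad r=(I-|A-BK|)^{-1}(|BK|s+\bar w).\tag{4}$$
Put $W(K,L)=\|r\|_\infty$, and $W=\infty$ for other gains. The design objective is $W^*=\inf_{K,L}W(K,L)$. The margin $\Delta^z$ that [1, Assumption 3] requires around the terminal set is at least $2W(K,L)$.

One could sharpen (3), for example by also keeping intervals for $\hat x$. To cover such refinements, call a predictor *componentwise* if its sets are products of $n$ planar sets, one for each pair $(x_i,\hat x_i)$, and each set contains all successors of the preceding one.

The sharpest componentwise predictor is defined as follows. Take $u'=0$ and $\Omega_0=\{0\}$. Let $\Omega_{\ell+1}$ be the product of the $n$ planar projections of the set of successors of $\Omega_\ell$. These sets are convex, symmetric and increasing, so their union $\Omega=\prod_i\Omega^i$ is invariant. Put
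$$\underline W(K,L)=\sup\{\|x\|_\infty:(x,\hat x)\in\Omega\},\qquad \underline W^*=\inf_{K,L}\underline W(K,L).$$
By induction, the $\ell$-th set of any componentwise predictor contains a translate of $\Omega_\ell$. Thus $\underline W\le W$, and the limiting radius of every componentwise refinement of (3) lies between these two numbers.

### C. System Assumptions

**Assumption 1.** The Jacobian of $f$ is bounded on $\mathbb R^n$, and $\bar w>0$.

**Assumption 2** ([1, Assumption 2]). There are $K$ and $L$ with $\rho(|A-BK|+\overline F_\mu)<1$ and $\rho(|A-LC|+\overline F_\mu)<1$.

Every plant constructed below satisfies both assumptions.

## IV. Gain Design for Linear Systems

### A. Observer Gain

A single observer gain is best for every $K$. This is a version of the uniform optimality found in [4], and we include a proof for the present setting.

**Lemma 1.** Under Assumptions 1 and 2, one linear program yields an admissible $L^*$ such that $s(L^*)\le s(L)$ for every admissible $L$.

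*Proof.* Consider the constraints $\pi\ge0$ and $\pi^\top|A-LC|+\mathbf 1^\top\le\pi^\top$. By Proposition 1, they are feasible exactly when $L$ is admissible. In that case the minimum of $\pi^\top(|L|\bar v+\bar w)$ is $\mathbf 1^\top s(L)$. In the variables $\pi$ and $\operatorname{diag}(\pi)L$, the joint minimization is a linear program. Let $L^*$ solve it.

Given another admissible $L$, form $L'$ by taking row $i$ from whichever of $L,L^*$ has the smaller $s_i$. The vector $s'=\min\{s(L),s(L^*)\}$ satisfies
$$|A-L'C|s'+|L'|\bar v+\bar w\le s'.$$
Hence $s(L')\le s'$, and the minimality of $\mathbf 1^\top s(L^*)$ forces $s'=s(L^*)$. ∎

### B. Feedback Gain

Fix $s=s(L^*)$. The usual substitution $Y=K\operatorname{diag}(r)$ for positive systems [13] leaves one nonconvex term, $|BK|s=|BY|(s/r)$. We replace its denominator by a vector $U>0$ and obtain the polyhedron
$$P(U)=\{(r,Y):\ |A\operatorname{diag}(r)-BY|\mathbf 1+|BY|(s/U)+\bar w\le r\le U\}.$$
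The algorithm shrinks $U$ by bound tightening, a standard device in global optimization [14]. When tightening stalls, the points that obstruct it can be added together to give a feasible design.

**Algorithm 1.**

1. Compute $L^*$ and $s$. Set $\gamma=\|\bar w\|_\infty$.
2. Set $U=\gamma\mathbf 1$.
3. If $P(U)$ is empty, double $\gamma$ and go to step 2.
4. If for some $j$ no point of $P(U)$ has $r_j\ge U_j/2$, halve $U_j$ and go to step 3.
5. For each $j$, choose $(r^j,Y^j)\in P(U)$ with $r^j_j\ge U_j/2$. Set $(r,Y)=2\sum_j(r^j,Y^j)$. Return $K=Y\operatorname{diag}(r)^{-1}$ and $L^*$.

**Theorem 1.** For a linear plant satisfying Assumptions 1 and 2, Algorithm 1 runs in polynomial time and returns gains with $W(K,L^*)\le4nW^*$.

*Proof.* By the triangle inequality, the pair in step 5 satisfies the first inequality defining $P(U)$. It also satisfies $U\le r\le2nU$. Hence $s/r\le s/U$, and
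$$|A-BK|r+|BK|s+\bar w\le r.$$
Proposition 1 gives $W(K,L^*)\le2n\gamma$.

Suppose that $\gamma>W^*$. By Lemma 1, some pair $(\tilde K,L^*)$ has limiting radius $\tilde r\le\gamma\mathbf 1$. Whenever $\tilde r\le U$, the point $(\tilde r,\tilde K\operatorname{diag}(\tilde r))$ lies in $P(U)$. Step 4 therefore preserves $\tilde r\le U$, and this $\gamma$ is never doubled. The initial $\gamma$ is at most $W^*$, so the final one is at most $2W^*$.

A nonempty $P(U)$ requires $U\ge\bar w$. Each value of $\gamma$ thus causes at most $\sum_j(1+\log_2(\gamma/\bar w_j))$ halvings. Finally, the linear program $|A\operatorname{diag}(r)-BY|\mathbf 1+\mathbf 1\le r$ supplies an admissible $K$ of polynomial bit length. By (4), $\log W^*$ is polynomially bounded, and hence so is the number of doublings. ∎

## V. Lower Bounds for Linear Systems

### A. A Subsystem with a Fixed Cost

Throughout this section,
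$$0<\theta\le\tfrac14,\qquad \alpha=1-\theta^3,\qquad \beta=1-\theta^2,\qquad \bar w=\theta^4\mathbf 1,\qquad \bar v=0.$$
We omit the process noise from the state equations.

A *cell* has six states, its own input $u$ and its own output $y$. It is driven by another state $g$ of the plant:
$$\begin{gathered}
a^+=\alpha p,\qquad b^+=\beta p,\qquad c^+=a,\qquad y=a-b,\\
d^+=c-u,\qquad q^+=u,\qquad p^+=d+\beta q+g.
\end{gathered}\tag{5}$$
No other output involves these six states.

Let $t$ be the coefficient of $\hat c$ in $u$, and let $\lambda$ be the entry of $L$ from $y$ to $\hat c$. The gain $t$ can move the state from the slow loop, with gain $\alpha$, to a faster one. The gain $\lambda$ can do the same for the error. We show that doing both costs a constant radius, however small $\theta$ is.

For any state $i$, define
$$R_i=\sup_{(x,\hat x)\in\Omega^i}x,\qquad S_i=\sup_{(x,\hat x)\in\Omega^i}(\hat x-x),\qquad D_i=\sup_{(x,0)\in\Omega^i}x.$$
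Thus $D_i$ measures how large the state can be while its estimate is zero.

**Lemma 2.** Let $K,L$ be arbitrary gains with $\underline W(K,L)<\infty$. If a cell has $D_p\le\theta/4$, then
$$R_p\ge\min\{R_g/\theta^3,\ 1/4\}.$$

*Proof.* We may choose points independently in the factors of $\Omega$, and their successor lies in $\Omega$. Factors and noises that are not mentioned are set to zero. In particular, $\Omega^a\supseteq\alpha\Omega^p$ and $\Omega^b\supseteq\beta\Omega^p$.

*Step 1: the error is small.* For $0\le\xi<\min\{D_a,S_b\}$, choose $(\xi,0)\in\Omega^a$ and a point of $\Omega^b$ with error $-\xi$. The innovation vanishes, so $(\xi,0)\in\Omega^c$. Pass this point through $d$ to $p$, adding noise in the last step. This gives
$$D_p\ge\min\{\alpha D_p,\beta S_p\}+\theta^4.$$
If the minimum were $\alpha D_p$, we would have $D_p\ge\theta$. Hence $\beta S_p\le D_p$, and so $S_p\le\theta/2$.

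*Step 2: the observer gain is active.* Points of $\Omega^a$ and $\Omega^b$ produce the error $e_c^+=(1-\lambda)e_a+\lambda e_b$. Passing it through $d$ to $p$ gives
$$S_p\ge(\alpha|1-\lambda|+\beta|\lambda|)S_p+\theta^4.$$
In particular, $\alpha|1-\lambda|\le1$. The coefficient in parentheses is at least $1-\theta^3-\theta^2|\lambda|$, so $(\theta+|\lambda|)S_p\ge\theta^2$. By Step 1,
$$|\lambda|S_p\ge\theta^2/2.\tag{6}$$

*Step 3: feedback widens the state enclosure.* Take $(\xi,\xi+\eta)\in\Omega^p$ with $\xi\ge0$, and let $0\le\nu<\beta|\lambda|S_p$. By varying the point of $\Omega^b$, we find in $\Omega^c$ both points $(\alpha\xi,\chi\pm\nu)$, where
$$\chi=\alpha\xi+\alpha(1-\lambda)\eta,\qquad |\chi|\le R_p+S_p.$$
Consequently $R_d\ge\alpha\xi-|t\chi|+|t|\nu$ and $R_q\ge|t\chi|$. Since $R_p\ge R_d+\beta R_q+R_g$,
$$R_p\ge\alpha\xi+R_g+|t|\bigl(\nu-\theta^2(R_p+S_p)\bigr).$$
Take suprema over $\xi$ and $\nu$, and use (6):
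$$\theta^3R_p\ge R_g+|t|\theta^2(\beta/2-S_p-R_p).$$
We have $\beta/2-S_p\ge11/32$. If $R_p\le1/4$, the last term is therefore nonnegative, and $R_p\ge R_g/\theta^3$. ∎

The next lemma gives the corresponding upper bounds.

**Lemma 3.** Suppose that the rows of $K$ and $L$ belonging to a cell vanish except for $t,\lambda\in\{0,1\}$. Suppose also that $g$ is enclosed by $|g|\le G$ and $|e_g|\le2\theta^4$.

1. If $\lambda=1$, the limiting radii in (3) satisfy $s_p\le7\theta^2$ and
$$r_p\le5\theta+G/\theta^3\quad(t=0),\qquad r_p\le15+G/\theta^2\quad(t=1).$$
The other state radii of the cell are at most $r_p+8\theta^2$.
2. If $\lambda=0$ and $t=1$, the cell has an invariant symmetric box in the coordinates $(\hat x,e)$ on which every state has magnitude at most $9\theta+G/\theta^2$.

*Proof.* In part 1, the error radii have a single loop, of gain $\beta$. Following it gives $s_p\le\beta s_p+7\theta^4$, so $s_c\le s_p\le7\theta^2$.

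The state radii also have a single loop, of gain $\alpha$ or $\alpha\beta$, and $r_c=\alpha r_p+2\theta^4$. For $t=0$ we have $r_d=r_c+\theta^4$ and $r_q=\theta^4$, so
$$r_p\le\alpha r_p+5\theta^4+G.$$
For $t=1$ we have $r_d=s_c+\theta^4$ and $r_q=r_c+s_c+\theta^4$, so
$$r_p\le\beta r_p+14\theta^2+5\theta^4+G.$$
The stated bounds follow.

In part 2, $s_p\le\alpha s_p+7\theta^4$, so all six error radii are at most $8\theta$. The estimates follow (5) without noise and with $u=\hat c$. An invariant box for them has $\hat d=0$ and radius $(G+2\theta^4)/\theta^2$ in the other five coordinates. Adding the two bounds proves the claim. ∎

### B. The Exponent in Theorem 1 Is Optimal

**Theorem 2.** Fix $\varepsilon>0$. Given a linear plant and $\gamma>0$, it is NP-hard to distinguish
$$W^*\le\gamma\qquad\text{from}\qquad\underline W^*>n^{1-\varepsilon}\gamma .$$
This holds even if $A$ is nonnegative and Schur stable, $\bar v=0$, and all states have the same noise bound.

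*Proof.* Take an instance of Proposition 3 with parameter $\varepsilon/2$. For an index set $I$, consider the linear program
$$\min\{\zeta\ge0:\ H\sigma=\mathbf b,\ \ \sigma\ge-\zeta\mathbf 1,\ \ \sigma_i\le\zeta\text{ for }i\notin I\}.$$
When it is feasible, its value has polynomial bit length, uniformly in $I$. We can therefore choose $0<\delta\le1/4$, of polynomial bit length, such that any value at most $2k\delta$ is zero. In a negative instance this gives the following property:

(∗) Every solution with $\sigma\ge-2k\delta\mathbf 1$ has more than $kN^{1-\varepsilon/2}$ entries greater than $2k\delta$.

Set $\theta=\delta^2/(8N^2)$. The plant consists of $N$ cells, driven by $g_1,\dots,g_N$, together with
$$\begin{gathered}
h_0^+=0,\qquad h^+=y_0:=\delta\theta^{-2}h_0+\tfrac{1-\delta}{k}\mathbf 1^\top g,\qquad g^+=\sigma^0h+Vu_0,\\
o_i^+=\theta^{-2}p_i+u_i^o,\qquad z^+=\textstyle\sum_ip_i.
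\end{gathered}$$
Here $y_0$ is an additional output, and $u_0,u_i^o$ are additional inputs. There are $n=8N+3$ states. The matrix $A$ is nonnegative. Its loop gains are $\alpha$ in each cell and $1-\delta$ in total through $h$, so it is Schur stable.

*Positive instances.* Let $\sigma$ be a 0–1 solution. Choose gains such that
$$\hat h^+=y_0,\qquad Vu_0=(\sigma-\sigma^0)\hat h,\tag{7}$$
together with $u_i^o=-\theta^{-2}\hat p_i$, $\lambda_i=1$ and $t_i=\sigma_i$. All other entries are zero. The loop gains in (3) are $1-\delta$, $\alpha$, $\beta$ and $\alpha\beta$, so these gains are admissible. We have
$$s_h=\theta^4,\qquad s_{g_i}\le2\theta^4,\qquad r_{g_i}\le\sigma_ir_h+2\theta^4.\tag{8}$$
Thus $r_h\le\delta\theta^2+(1-\delta)r_h+3N\theta^4$, which gives $r_h\le\frac32\theta^2$.

By Lemma 3, $r_{p_i}\le17$ if $\sigma_i=1$, and $r_{p_i}\le7\theta$ otherwise. Also $r_{o_i}=\theta^{-2}s_{p_i}+\theta^4\le8$ and $r_z\le17k+7N\theta+\theta^4\le18k$. Hence $W^*\le\gamma:=18k$.

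*Negative instances.* Suppose some gains satisfy $\underline W(K,L)\le\Gamma:=kN^{1-\varepsilon/2}/4$. Since $k\le N$, we have $\Gamma\le N^2/4$. Invariance of $\Omega$ gives
$$R_h\ge\delta\theta^2+\tfrac{1-\delta}{k}\textstyle\sum_iR_{g_i}.\tag{9}$$
Choose a point of $\Omega^h$ with state $\xi=(1-\delta)R_h$. Whatever its estimate, its successor has $g=\xi\sigma$ for some $\sigma\in\sigma^0+\operatorname{Im}V$. Thus $R_{g_i}\ge\xi|\sigma_i|$, and (9) yields
$$\|\sigma\|_1\le k/(1-\delta)^2\le k(1+4\delta).$$
Since $\mathbf 1^\top\sigma=k$, it follows that $\sigma\ge-2k\delta\mathbf 1$. By (∗), more than $4\Gamma$ indices satisfy
$$R_{g_i}\ge2k\delta\xi\ge\delta^2\theta^2\ge\theta^3.$$

A point with zero estimate produces no control input, so $R_{o_i}\ge\theta^{-2}D_{p_i}$. Hence $D_{p_i}\le\Gamma\theta^2\le\theta/4$ in every cell. Lemma 2 now gives $R_{p_i}\ge1/4$ for more than $4\Gamma$ indices. Therefore $R_z\ge\sum_iR_{p_i}>\Gamma$, a contradiction.

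We conclude that $\underline W^*/\gamma\ge N^{1-\varepsilon/2}/72$, which exceeds $n^{1-\varepsilon}$ for large $N$. ∎

### C. The Sharpest Componentwise Predictor

By Lemma 3, the sharpest predictor avoids the fixed cost if either $t$ or $\lambda$ vanishes. This couples the two gains and rules out an analogue of Theorem 1.

**Theorem 3.** Fix a positive integer $\kappa$. It is NP-hard to approximate $\underline W^*$ within a factor $2^{n^\kappa}$, even for linear plants with the restrictions of Theorem 2.

*Proof.* Take an exact cover instance with $\Sigma=\sigma^0+\operatorname{Im}V$. Put $n=18N+2$, $\tau=2^{-n^\kappa}/(40N)$ and $\theta=\tau^2$. Use $2N$ cells, driven by $g_1,\dots,g_{2N}$, together with
$$\begin{gathered}
h_0^+=0,\qquad h^+=y_0:=\tau^{-3}h_0,\qquad g^+=\sigma^0h+Vu_0,\qquad m_j^+=p_j,\\
o_i^+=m_i,\qquad z_i^+=\tau^{-3}o_i+u_i^z,\qquad y_i^o=m_i-m_{i'},
\end{gathered}$$
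for $j\le2N$ and $i\le N$. The additional outputs are $y_0$ and the $y_i^o$.

*Positive instances.* Let $\sigma\in\Sigma$ be a 0–1 vector. Use (7), together with
$$t_j=\sigma_j,\qquad \lambda_j=1-\sigma_j,\qquad u_i^z=-\tau^{-3}\hat o_i,$$
and the observer gain $\sigma_i$ from $y_i^o$ to $\hat o_i$. All other entries are zero.

Then (8) holds with $r_h=\tau^5+\theta^4$. Lemma 3 encloses the states of each cell within $2\tau+9\theta$ if $\sigma_j=1$, and within $7\theta+8\theta^2$ otherwise. Both bounds are less than $5\tau$. The states $m_j$ and $o_i$ add at most $2\theta^4$ to them.

Apart from noise, $e_{o_i}^+=(1-\sigma_i)e_{m_i}+\sigma_ie_{m_{i'}}$. This selects the cell of the pair that has $\lambda=1$. Hence $e_{o_i}$ is enclosed within $8\theta^2$, and $z_i$ within $8\tau+\theta^4$. These enclosures form an invariant product of planar sets containing the origin, so $\underline W^*\le9\tau$.

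*Negative instances.* Suppose $\underline W(K,L)<1/4$. The set $\Omega^h$ contains a point with state $\tau^5$, so some $\sigma\in\Sigma$ satisfies $R_{g_j}\ge\tau^5|\sigma_j|$ for all $j$. By Proposition 2, there is an $i$ with
$$R_{g_i},\ R_{g_{i'}}\ge\tau^5/N\ge\theta^3.$$
Equal values of $m_i$ and $m_{i'}$ with zero estimates produce no innovation. Therefore
$$\tfrac14>R_{z_i}\ge\tau^{-3}D_{o_i}\ge\tau^{-3}\min\{D_{p_i},D_{p_{i'}}\}.$$
One of these two cells thus has $D_p\le\theta/4$. By Lemma 2 it has $R_p\ge1/4$, a contradiction.

The ratio between the two cases is at least $1/(36\tau)>2^{n^\kappa}$. ∎

## VI. Nonlinear Examples

Let $\phi(x)=x+\sin x$, whose derivative ranges over $[0,2]$. Its two possible remainders are $\pm x+\sin x$. Each is monotone, and maps an interval of radius $r$ onto one whose radius lies in $[r-1,r+1]$.

### A. A Scalar System

Take $f(x)=4x+\phi(x)/4$, $B=C=1$, $\bar w=1$ and $\bar v=0$. With $A=K=L=4$, both spectral radii in Assumption 2 equal $1/2$. However, (3) gives
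$$r_{\ell+1}\ge4s_\ell,\qquad s_{\ell+1}\ge(r_\ell+1)/2.$$
Hence $r_{\ell+2}\ge2r_\ell+2$, and the intervals diverge.

This contradicts the boundedness part of [1, Proposition 5]. The comparison matrix in its proof has a zero lower-left block, whereas bounding (3) produces the block $2\overline F_\mu$.

### B. Existence of a Bounded Predictor

Unless P = NP, no polynomial-time test can replace Assumption 2 as an exact criterion.

**Theorem 4.** Consider plants satisfying Assumptions 1 and 2, with $C=I$ and $\bar v=0$, in which each component of $f$ is a rational linear combination of states and their sines. It is NP-hard to decide whether some decomposition and gains keep the radii $r_\ell$ in (3) bounded. On the constructed instances, the answer does not depend on the initial intervals or on $u'$.

*Proof.* Take an exact cover instance, let $\bar w=2\cdot\mathbf 1$, and define
$$g^+=\sigma^0h+Vu_0,\qquad p_i^+=g_i+\phi(g_{i'}),\qquad o_i^+=p_i+u_i,\qquad h^+=\frac1{N+1}\sum_{i=1}^N(o_i+g_i).$$

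We first check Assumption 2. With $L=A$, the observer condition involves only the nilpotent matrix $\overline F_\mu$. With $u_0=0$ and $u_i=-\hat p_i$, the only cycles of $|A-BK|+\overline F_\mu$ are $h\to g_i\to h$ for $i\le N$. Their total gain is at most $N/(N+1)$.

*Negative instances.* Fix any decomposition and gains. The entries of $A-BK$ from $h$ to $g$ form a vector $\sigma\in\Sigma$. Equation (3) gives
$$r_{g_j}^+\ge|\sigma_j|r_h,\qquad r_{p_i}^+\ge r_{g_i}+r_{g_{i'}},\qquad s_{p_i}^+\ge2r_{g_{i'}}.$$
If $t$ is the entry of $K$ from $\hat p_i$ to $u_i$, then
$$r_{o_i}^+\ge|1-t|r_{p_i}+|t|s_{p_i}\ge\min\{r_{p_i},s_{p_i}\}.$$
Thus $\varrho=\liminf_\ell r_{h,\ell}$ satisfies
$$\varrho\ge2+\frac{\varrho}{N+1}\sum_{i=1}^N\bigl(|\sigma_i|+|\sigma_{i'}|+\min\{|\sigma_i|,|\sigma_{i'}|\}\bigr).$$
Since $\sigma_i+\sigma_{i'}=1$, Proposition 2 shows that the sum is at least $N+1$. Hence $\varrho=\infty$.

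*Positive instances.* Let $\sigma\in\Sigma$ be a 0–1 vector. Use the remainders $\phi$, and take $L=A$, $Vu_0=(\sigma-\sigma^0)\hat h$ and $u_i=-\sigma_i\hat p_i$. After the first step, the errors of $g$, $h$ and $o$ have radius 2, and $r_{g_j}^+\le\sigma_jr_h+4$.

If $\sigma_i=1$, then $r_{g_{i'}}$, $s_{p_i}$ and $r_{o_i}$ are bounded in turn. If $\sigma_i=0$, then $r_{g_i}$ is bounded and $r_{o_i,\ell}\le r_{h,\ell-3}+O(1)$. Therefore
$$r_{h,\ell+1}\le\frac N{N+1}\max\{r_{h,\ell-1},r_{h,\ell-3}\}+O(1).$$
So $r_h$ is bounded, and then all radii are bounded. ∎

**Remark 1.** Theorem 4 concerns the predictor as published. Enclosing $\mu(x+e)-\mu(x)$ by $\pm\overline F_\mu|e|$, with error intervals centered at zero, restores the triangular comparison system of [1] and with it boundedness. This repair does not affect Theorems 1–3, where $\mu=0$.

## VII. Conclusion and Future Work

For linear plants, the gains of the predictor in [1] can be optimized within a factor $4n$, and the exponent of $n$ cannot be lowered unless P = NP. Sharper componentwise enclosures do not remove this barrier, and for the sharpest one no polynomial factor is attainable. For nonlinear plants, even the existence of gains that keep the published predictor bounded is NP-hard to decide.

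The hard linear plants have poles very close to the unit circle. It remains open whether a fixed stability margin permits better factors. Our lower bounds also leave out time-varying gains, nonlinear feedback, changes of coordinates, and enclosures such as zonotopes that couple different components.

## Appendix: Proof of Proposition 3

Symbols in this appendix are local to it. The use of expanding graphs to obtain large inapproximability factors has a precedent in [15]. We need two published results.

**Expansion** [16, Theorem 3.3]. Let $E$ be irreducible of degree $m$ over $\mathbb F_q$. For a polynomial $P$ of degree less than $m$ and $y\in\mathbb F_q$, put
$$\Gamma_y(P)=\bigl((P^{h^j}\bmod E)(y)\bigr)_{j=0}^{d-1}.$$
Every set $S$ of at most $h^d$ such polynomials satisfies $\sum_y|\Gamma_y(S)|\ge(q-(m-1)(h-1)d)|S|$. If $q$ and $h$ are powers of two, $\Gamma_y$ is additive, as used in [17], and $E$ can be found in polynomial time [18].

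**Loomis–Whitney inequality** (see [19]). Let $y_0,\dots,y_d$ be independent, and let $g_j\ge0$ be a function of all of them except $y_j$. Then $\mathbb E\prod_jg_j^{1/d}\le\prod_j(\mathbb Eg_j)^{1/d}$.

### A. Hash Functions

We reduce from subset sum [10]: decide whether $\sum_{i=1}^mc_ix_i=c_0$ for some $x\in\{0,1\}^m$. By padding with zeros, assume that $m$ is large and $\sum_{i=0}^m|c_i|<2^m$.

Fix a constant $d\ge2$. Put $\Lambda=(4m)^d$ and $\gamma=(4m)^{-d-1}$. Let $M$ be the least power of two with $M\ge4d^2(d+1)m/\gamma$, and set
$$h=M^d,\qquad q=M^{d+1},\qquad \kappa=h^d,\qquad \eta=md/M.$$
Assign distinct primes $\pi_y\le q^2$ to the seeds $y\in\mathbb F_q$. Define additive maps on $\mathbb Z^m$ by
$$\Phi_y(x)=\Bigl(\Gamma_y\bigl(\textstyle\sum_ix_iY^{i-1}\bigr),\ \sum_ic_ix_i\bmod\pi_y\Bigr).$$
For a tuple $T$ of seeds, $\Phi_T$ lists the corresponding values. Binary words shorter than $m$ are padded with zeros.

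**Claim.** Let $S\subseteq\{0,1\}^m$ have at most $(\kappa-1)^d$ elements, ordered by decreasing weights $\nu(x)\ge0$. Say that a $d$-tuple of seeds *shadows* $x$ if an earlier word has the same $d$ hash values. For a uniform $d$-tuple, the expected shadowed weight is at most $4d\eta\sum_x\nu(x)$.

*Proof.* Choose $x\in S$ and one seed uniformly. Let $J$ count the other words of $S$ with the same hash value as $x$. If $|S|\le\kappa$, expansion gives $\Pr[J>0]\le2\eta$, because at most $2(|S|-|\Phi_y(S)|)$ words share their value.

For a set $S$ of any size, we deduce that
$$\Pr[J>(|S|-1)/(\kappa-1)]\le4\eta.$$
Indeed, if $|S|>\kappa$, adjoin to $x$ a uniform subset of $\kappa-1$ other words. This subset contains a word colliding with $x$ with probability at most $2\eta$. Conditionally on the displayed event, it does so with probability at least $1-e^{-1}>1/2$.

Given the seed and hash value, $x$ is uniform in its fiber, so this bound can be iterated. After $d$ seeds, $x$ is alone in its fiber except with probability $4d\eta$. Apply this conclusion to each level set $\{\nu>\zeta\}$ and integrate over $\zeta>0$. ∎

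### B. The Linear System

For each $T=(y_0,\dots,y_d)\in\mathbb F_q^{d+1}$, form a layered graph with nodes $(i,a)$, where $0\le i\le m$ and $a$ lies in the codomain of $\Phi_T$. For $b\in\{0,1\}$, an arc with label $b$ joins $(i-1,a)$ to $(i,a+b\Phi_T(e_i))$, where $e_i$ is the $i$-th unit vector. It carries an unknown $\sigma_T^{i,b}(a)$. Impose the following linear equations.

1. For each $T$, the unknowns form a unit flow from $(0,0)$ to those nodes $(m,a)$ whose residue coordinates equal $c_0$ modulo the respective primes.
2. For each $i,b,j$, the marginal of $\sigma_T^{i,b}$ obtained by summing over the $j$-th component of $a$ does not depend on $y_j$.

We also include the implied equation $\mathbf 1^\top\sigma=k:=mq^{d+1}$. The number of unknowns satisfies
$$m\le N\le2mq^{(d+1)(d+3)}\le M^{(d+1)^2(d+3)+1},$$
so the construction takes polynomial time. A subset-sum solution gives a 0–1 solution, by following its path in every graph.

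Put $Q=\gamma(\kappa-1)^d/m\ge M^{d^3-2}$. For a sufficiently large constant $d$, we have $Q\ge N^{1-\varepsilon}$. It remains to recover a subset-sum solution from a nonnegative $\sigma$ with at most $kQ$ nonzero entries.

### C. Recovering a Solution

Decompose the flow for $T$ into paths. This gives a probability distribution on $\{0,1\}^m$. Let $P_T(x)$ be the probability of the prefix $x$. Expectations below are over a uniform $T$, and $T_{-j}$ denotes $T$ without $y_j$.

For $i=0,\dots,m$, we construct sets $S_i\subseteq\{0,1\}^i$, weights $\nu(x)\ge0$ and functions $f_x(T)$ such that:

- $|S_i|\le(\kappa-1)^d$ and $\sum_{x\in S_i}\nu(x)\le1$;
- $0\le f_x(T)\le\min\{P_T(x),\Lambda\nu(x)\}$ and $\Pr[f_x>0]\ge\gamma$ for $x\in S_i$;
- the total mass $\sum_{x\in S_i}\mathbb Ef_x$ is at least $1-3i/(4m)$.

For $i=0$, use the empty word with $f=\nu=1$. The passage from $i$ to $i+1$ has three stages.

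*Removing collisions.* Set $f_x(T)=0$ whenever some $T_{-j}$ shadows $x$ in $S_i$. By the claim, the mass lost is at most $4d(d+1)\eta\Lambda\le1/(4m)$. Split the remaining mass by putting $f_{xb}(T)=f_x(T)P_T(xb)/P_T(x)$, with $0/0=0$.

*Removing large values.* Let $g_{xb,j}(T_{-j})=\max_{y_j}f_{xb}(T)$. This vanishes if $T_{-j}$ shadows $x$. Otherwise it is at most the marginal of $\sigma_T^{i+1,b}$ at $\Phi_{T_{-j}}(x)$, which does not depend on $y_j$. Unshadowed words have distinct hash values and each layer carries unit flow, so $\sum_{x,b}g_{xb,j}\le1$. The new weights
$$\nu(xb)=\frac1{d+1}\sum_{j=0}^d\mathbb Eg_{xb,j}$$
therefore sum to at most one. The Loomis–Whitney and arithmetic–geometric mean inequalities give
$$\mathbb Ef_{xb}^{1+1/d}\le\mathbb E\prod_jg_{xb,j}^{1/d}\le\nu(xb)^{1+1/d}.$$
Set $f_{xb}=0$ wherever it exceeds $\Lambda\nu(xb)$. The total mass lost is at most $\Lambda^{-1/d}=1/(4m)$.

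*Removing rare words.* Discard every word with $\Pr[f_{xb}>0]<\gamma$. This loses at most $\gamma\Lambda=1/(4m)$. The remaining words form $S_{i+1}$. For each $T$, the words with $f_{xb}(T)>0$ occupy distinct arcs of nonzero flow. The average number of such arcs is at most $kQ/q^{d+1}=mQ$. Hence $|S_{i+1}|\le mQ/\gamma=(\kappa-1)^d$, which completes the induction.

The final mass is at least $1/4$, so there is a word $x\in S_m$. It has $P_T(x)>0$ for at least a fraction $\gamma$ of the tuples. Consequently $\sum_ic_ix_i-c_0$ is divisible by at least $\gamma q\ge m$ distinct primes. Its magnitude is less than $2^m$, so it is zero. ∎

## References

[1] S. Brown, M. Khajenejad, A. Suresh, and S. Martínez, "Robust output-feedback MPC for nonlinear systems with applications to robotic exploration," arXiv:2504.09768, 2025.

[2] D. Q. Mayne, S. V. Raković, R. Findeisen, and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, vol. 42, 2006.

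[3] A. dos Reis de Souza, D. Efimov, T. Raïssi, and X. Ping, "Robust output feedback model predictive control for constrained linear systems via interval observers," *Automatica*, vol. 135, 2022.

[4] C. Briat and M. Khammash, "Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays," *Automatica*, vol. 74, 2016.

[5] M. Khajenejad, T. Pati, and S. Z. Yong, "Optimal interval observers for bounded Jacobian nonlinear dynamical systems," arXiv:2410.09279, 2024.

[6] M. Khajenejad, "Optimal dynamic control of bounded Jacobian discrete-time systems via interval observers," arXiv:2504.21832, 2025.

[7] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[8] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[9] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

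[10] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[11] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, vol. 209, 1998.

[12] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

[13] M. Ait Rami and F. Tadeo, "Controller synthesis for positive linear systems with bounded controls," *IEEE Trans. Circuits Syst. II*, vol. 54, 2007.

[14] A. M. Gleixner, T. Berthold, B. Müller, and S. Weltge, "Three enhancements for optimization-based bound tightening," *J. Global Optim.*, vol. 67, 2017.

[15] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. FOCS*, 1999.

[16] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

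[17] M. Cheraghchi and P. Indyk, "Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform," *ACM Trans. Algorithms*, vol. 13, 2017.

[18] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.
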